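\documentclass{article}

\usepackage[american]{babel}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\qed}{\ \hglue 0pt plus 1filll $\Box$}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bra}[1]{\left(#1\right)}
\newcommand{\ot}[1]{\overline{\triangle #1}}

\theoremstyle{change}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assu}[thm]{Assumption}

\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}
\titlelabel{\thesection. \ }

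\begin{document}

\title{\bf Quadratic Forms and Volatility Estimation in Time-Changed Price Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the central limit theorem of Dahlhaus and Tunyavetchakit for the spot volatility estimate obtained by multiplying estimates of tick-time volatility and trading intensity. Given the trading times, the pre-averaging estimate is a quadratic form in independent variables. Its asymptotic normality follows from one bound on the matrix entries, and its variance from one trace. Its bias becomes an ordinary kernel bias once time is measured by the integrated intensity. No assumption is added, and the condition on the segment length is relaxed. The calculation also shows that the variance constant in the original statement is too large: it is the constant for non-overlapping pre-averaging windows. The theorem is proved for both versions of the estimate, each with its correct variance.
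\end{abstract}

\section{INTRODUCTION}

When prices move only at trading times, spot volatility is the product of the volatility per trade and the intensity of trading. This decomposition appears in Dahlhaus and Neddermeyer~(2013); related uses of it are found in Sabel et al.~(2013) and Dimitriadis et al.~(2022). Dahlhaus and Tunyavetchakit~(2016), cited below as DT, estimate the two factors separately from noisy prices; see also Tunyavetchakit~(2016). Their main result (DT, Theorem~3.6) is a central limit theorem for the product of the two estimates, whose rate can be better than that of the classical pre-averaging estimate. The purpose of this paper is an elementary proof of that theorem, including the limit theorems for the two factors on which it rests.

The difficult factor is the tick-time volatility. DT replace the overlapping pre-averaging windows by disjoint ones, prove separate limit theorems for the signal, the noise and their cross term, and then combine them. For the bias they expand moments of the waiting times between trades and follow cancellations in double sums. We use two observations instead. First, signal and noise together form one quadratic form whose matrix has small entries and few of them in each row. Second, on the scale of the integrated intensity, the $j$-th trade after the point of interest occurs at $j+O_p(\sqrt{j})$. This random displacement is at most of the order of one pre-averaging window, so it can simply be ignored.

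One correction to the statement cannot be avoided. The passage to disjoint windows changes the limit law, and the variance printed in DT is not that of the estimate they define. We obtain the correct value, show that it is always strictly smaller, and show that the printed value is correct for disjoint windows.

Pre-averaging is due to Podolskij and Vetter~(2009) and Jacod et al.~(2009), and the corrected variance is built from the constants of the latter paper. It agrees with the one in Figueroa-L\'opez and Wu~(2022, Theorem~2.2), who treat kernel pre-averaging for It\^o semimartingales observed at equidistant times, with noise having moments of all orders. Our tool for quadratic forms is classical as well. It combines Lindeberg's replacement method with diagonalization; for limit theorems of this kind see Rotar'~(1973), de Jong~(1987) and G\"otze and Tikhomirov~(1999). Koike~(2019) applies Gaussian approximation of quadratic forms to high-frequency data. None of these results is assumed here. Apart from elementary probability, we use only the basic properties of Poisson processes.

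Section~\ref{sec:model} sets out the model and the estimates. Section~\ref{sec:infill} states the limit theorems and compares them with those of DT, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{THE MODEL AND THE VOLATILITY DECOMPOSITION}\label{sec:model}

At trading times $t_1<t_2<\cdots$ in $[0,T]$ one observes
\[
Y_i=X_i+\ep_i,\qquad\text{where}\quad X_i-X_{i-1}=\sigma\bra{\frac{t_i}{T}}\frac{U_i}{\sqrt T}.
\]
This is the rescaled model of DT, with $U_i$ the increments of their Brownian motion. All limits are taken as $T\to\infty$.

\begin{assu}\label{assu}
\begin{itemize}
\item[i)] The $t_i$ form a Poisson process with intensity $\lambda(t/T)$. The $U_i$ are i.i.d.\ standard normal. The $\ep_i$ are i.i.d.\ with a fixed law having mean zero, variance $\omega^2$ and finite fourth moment. The three sequences are independent.
\item[ii)] The curves $\sigma^2$ and $\lambda$ are deterministic and strictly positive. They belong to the H\"older classes $\cC^{m,\gamma}[0,1]$ and $\cC^{m',\gamma'}[0,1]$ respectively, with $m,m'\in\{0,1,2\}$ and $\gamma,\gamma'\in(0,1)$.
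\item[iii)] The kernels $\fK,K,k$ are continuous, even probability densities vanishing outside $(-1,1)$, and $K,k$ are Lipschitz.
\item[iv)] The weight function $g\not\equiv0$ is continuous and piecewise continuously differentiable on $[0,1]$, with $g(0)=g(1)=0$. The window length $H$ is an integer with $H/T^{1/2}\to\delta\in(0,\infty)$.
\end{itemize}
\end{assu}

These conditions are implied by those of DT and are in force throughout. Fix $u_o\in(0,1)$ and write $\sigma_o=\sigma(u_o)$ and $\lambda_o=\lambda(u_o)$. The increment of the noise-free price over $(u_oT,uT]$ has variance $\int_{u_o}^u\sigma^2(x)\lambda(x)\,dx$. The clock-time volatility at $u_o$ is therefore $\sigma_o^2\lambda_o$.

Put $g_2=\int_0^1g^2$ and $h(x)=g(x+1/H)-g(x)$, and define
\begin{gather*}
\ot{Y}_i=\sum_{l=1}^{H-1}g\bra{\frac lH}(Y_{i+l}-Y_{i+l-1}),\qquad
\nu_T=\frac{T}{2Hg_2}\sum_{l=1}^{H-1}h^2\bra{\frac lH},\\
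D_i=\frac{T}{Hg_2}\bra{\ot{Y}_i}^2-\nu_T(Y_i-Y_{i-1})^2 .
\end{gather*}
Let $i_o$ be the index of the first trade at or after $u_oT$. The estimates of DT for the intensity, the tick-time volatility and their product are
\begin{gather*}
\widehat\lambda=\frac1{\fb T}\sum_i\fK\bra{\frac{t_i-u_oT}{\fb T}},\qquad
\widehat\sigma^2_{pavg}=\frac1N\sum_i k\bra{\frac{i-i_o}{N}}D_i,\\
\tilde\sigma^2_{clock}=\widehat\sigma^2_{pavg}\cdot\widehat\lambda .
\end{gather*}
The classical estimate with which the product is compared is
\[
\widehat\sigma^2_{clock}=\frac1{bT}\sum_iK\bra{\frac{t_i-u_oT}{bT}}D_i .
\]
The bandwidths $\fb,b$ and the segment length $N$ are deterministic and depend on $T$.

\section{INFILL ASYMPTOTICS}\label{sec:infill}

Smoothness enters through the exponents
\[
s=m+\gamma,\qquad s'=m'+\gamma',\qquad \alpha=\min\{s,s'\},\qquad \beta=\min\{s,\,s'+1,\,2\}.
\]
To describe the variances, let $\psi(x)=g_2^{-1/2}\bra{\sigma_og(x),\ \omega g'(x)/\delta}\in\bR^2$ on $[0,1]$ and $\psi=0$ elsewhere. Set
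\begin{equation}\label{eq:v}
r(y)=\int_\bR\langle\psi(x),\psi(x+y)\rangle\,dx,\qquad v=2\delta\int_{-1}^1r^2(y)\,dy .
\end{equation}
The function $r$ is even and continuous, and it vanishes for $|y|\ge1$. Since $r(0)\geq\sigma_o^2$, we have $v>0$. We begin with the intensity (cf.\ DT, Theorem~3.3).

\begin{thm}\label{thm:int}
If $\fb\to0$ and $\fb T\to\infty$, then
\[
\sqrt{\fb T}\bra{\widehat\lambda-\bE\widehat\lambda}\xrightarrow{\cD}\cN\bra{0,\ \lambda_o\int\fK^2},
\]
and $\bE\widehat\lambda=\lambda_o+\frac12\fb^2\lambda''(u_o)\int x^2\fK(x)\,dx\cdot I_{\{m'=2\}}+O(\fb^{s'})$.
\end{thm}

The classical estimate (cf.\ DT, Theorem~3.4) is needed only for the comparison of rates.

\begin{thm}\label{thm:clock}
If $bT^{1/2}\to\infty$ and $b^{2\alpha+1}T^{1/2}\to0$, then
\[
\sqrt{bT^{1/2}}\bra{\widehat\sigma^2_{clock}-\sigma_o^2\lambda_o-BIAS}\xrightarrow{\cD}\cN\bra{0,\ \lambda_o\,v\int K^2},
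\]
where $BIAS=\frac12b^2(\sigma^2\lambda)''(u_o)\int x^2K(x)\,dx\cdot I_{\{m=m'=2\}}$.
\end{thm}

For the tick-time estimate (cf.\ DT, Theorem~3.5), a single segment condition covers all orders of smoothness.

\begin{thm}\label{thm:tick}
Suppose that
\begin{equation}\label{eq:seg}
N/T^{1/2}\to\infty\qquad\text{and}\qquad T^{1/2}(N/T)^{1+2\beta}\to0 .
\end{equation}
Then
\[
\sqrt{N/T^{1/2}}\bra{\widehat\sigma^2_{pavg}-\sigma_o^2}\xrightarrow{\cD}\cN\bra{0,\ v\int k^2}.
\]
\end{thm}

We now come to the main theorem (cf.\ DT, Theorem~3.6).

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:seg} holds, $\fb T\to\infty$ and $\fb^{2s'+1}T\to0$. Put
\[
V^2=\lambda_o^2\,v\int k^2,\qquad W_0^2=\sigma_o^4\lambda_o\int\fK^2,\qquad
e_T^2=\frac{V^2}{N/T^{1/2}}+\frac{W_0^2}{\fb T}.
\]
Then
\begin{equation}\label{eq:main}
\bra{\tilde\sigma^2_{clock}-\sigma_o^2\lambda_o}/e_T\xrightarrow{\cD}\cN(0,1).
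\end{equation}
In particular, if $\fb T/(N/T^{1/2})\to c_1\in[0,\infty]$, then
\begin{align*}
\sqrt{N/T^{1/2}}\bra{\tilde\sigma^2_{clock}-\sigma_o^2\lambda_o}&\xrightarrow{\cD}\cN(0,\ V^2)&&\text{for }c_1=\infty,\\
\sqrt{\fb T}\bra{\tilde\sigma^2_{clock}-\sigma_o^2\lambda_o}&\xrightarrow{\cD}\cN(0,\ W_0^2+c_1V^2)&&\text{for }c_1<\infty.
\end{align*}
\end{thm}

Wherever $v$ occurs above, the statements of DT have the constant
\[
v^*=2\delta\,r(0)^2=2\delta\sigma_o^4+\frac4\delta\,\sigma_o^2\omega^2\frac{g_2'}{g_2}+\frac2{\delta^3}\,\omega^4\bra{\frac{g_2'}{g_2}}^2,\qquad g_2'=\int_0^1(g')^2 .
\]
They compute it for an auxiliary estimate $\widehat\sigma^2_{pre}$ with disjoint windows. This arises from $\widehat\sigma^2_{pavg}$ by keeping only the squares $(\ot{Y}_i)^2$ with $i-i_o\in H\bZ$ and multiplying them by $H$. The terms containing $\nu_T$ are unchanged.

\begin{prop}\label{prop:block}
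\begin{itemize}
\item[i)] Theorems~\ref{thm:tick} and \ref{thm:main} hold with $\widehat\sigma^2_{pre}$ and $v^*$ in place of $\widehat\sigma^2_{pavg}$ and $v$.
\item[ii)] For every admissible choice of $g,\delta,\sigma_o,\omega$ we have $v<v^*$.
\end{itemize}
\end{prop}

The two estimates thus have different limit laws. The step in DT which treats overlapping and disjoint windows as equivalent (their (A.7), reused for the tick-time estimate) is therefore incorrect. For the weight $g(x)=x(1-x)$ of their data analysis,
\[
r(y)=\sigma_o^2(1-5y^2+5y^3-y^5)+10\,\omega^2\delta^{-2}(1-3y+2y^3),\qquad 0\le y\le1,
\]
and $v$ is obtained by multiplying the three terms of $v^*$ by $835/1386$, $17/63$ and $12/35$ respectively.

\begin{rem}
Apart from this constant, Theorem~\ref{thm:main} contains every case of the theorem of DT.
\begin{itemize}
\item[i)] Their five segment conditions can be written as $T^{1/2}(N/T)^q\to0$, with $q=1+2\beta$ for $m=0$ and $q=2+\beta$ for $m\ge1$. For $m=0$ this is the second condition in \eqref{eq:seg}. For $m\ge1$ it is strictly stronger, because then $\beta>1$.
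\item[ii)] Their conditions amount to $N/T^{1/2}=o(T^{(q-1)/(2q)})$ and $\fb T=o(T^{2s'/(2s'+1)})$. For $m'\ge1$ the second exponent is the larger one. For $m'=0$ it is larger, equal or smaller according as $\gamma'$ lies above, at or below
\[
\frac{\gamma}{2\gamma+2}\ \ (m=0),\qquad \frac{\gamma^*+2}{2\gamma^*+8}\ \ (m=1),\qquad \frac{\sqrt{65}-7}{4}\ \ (m=2),
\]
where $\gamma^*=\min\{\gamma,\gamma'\}$. These are the cases listed by DT, whose proof takes $c_1=\infty$, $0<c_1<\infty$ and $c_1=0$ in them respectively. Upper bounds on $N$ and $\fb$ do not determine $c_1$, so this has to be read as part of their choice of bandwidths. Statement \eqref{eq:main} requires no relation between $N$ and $\fb$.
\end{itemize}
\end{rem}

The weaker segment condition also completes the comparison of rates in Table~1 of DT, where the cases c9--c12 are left open. Center both estimates at the true value, and let $\bar\alpha=\min\{\alpha,2\}$. With suitable bandwidths, Theorems~\ref{thm:clock} and \ref{thm:main} give errors $O_p(T^{-\rho})$ for every $\rho$ below
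\[
\rho_{cl}=\frac{\bar\alpha}{4\bar\alpha+2}\qquad\text{and}\qquad
\rho_{prod}=\min\left\{\frac{\beta}{4\beta+2},\ \frac{s'}{2s'+1}\right\}
\]
respectively. We always have $s'\ge\bar\alpha$ and $\beta\ge\bar\alpha$, and $\beta>\bar\alpha$ holds exactly when $s'<\min\{s,2\}$. This gives Table~\ref{tab}.

\begin{table}[ht]
\caption{\footnotesize Rate exponents provided by Theorems~\ref{thm:clock} and \ref{thm:main}}\label{tab}
\small
\begin{center}
\begin{tabular}{llc}
\hline\hline
Smoothness & Cases in DT & Exponents\\ \hline
$s'<\min\{s,2\}$ & c1--c5, c11, and c9 with $\gamma'<\gamma$ & $\rho_{prod}>\rho_{cl}$\\
$s'\ge\min\{s,2\}$ & c6--c8, c10, c12, and c9 with $\gamma'\ge\gamma$ & $\rho_{prod}=\rho_{cl}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{CONCLUSION}\label{sec:concl}

The limit theory of the product estimate reduces to the trace of a squared matrix and a change of time scale. The gain in rate found by DT is confirmed. It occurs whenever the intensity has smoothness below two and is rougher than the tick-time volatility. Confidence intervals based on overlapping windows should use the constant $v$ of \eqref{eq:v}. Like the original argument, the proof depends on the trading times being independent of the price innovations, and it does not cover endogenous trading.

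\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letter $C$ stands for nonrandom constants not depending on $T$, and $\|A\|$ is the spectral norm of a matrix $A$.

\subsection*{A.1 \ Quadratic Forms}

\noindent\textbf{Lemma 1} \ Let $Z=(Z_p)$ be a finite vector of independent variables with $\bE Z_p=0$, $\bE Z_p^2=1$ and $\bE Z_p^4\le\kappa$, where $\kappa\ge3$. For every real symmetric matrix $A$ and every $t\in\bR$,
\[
\left|\bE e^{\ii t(Z^\top AZ-\tr A)}-e^{-t^2\tr A^2}\right|
\le C|t|\Big(\sum_pA_{pp}^2\Big)^{1/2}+C|t|^3\,\|A\|\tr A^2,
\]
where $C$ depends only on $\kappa$.

\medskip
\noindent\textbf{Proof.} Let $G$ be a standard normal vector independent of $Z$. The diagonal part $\sum_pA_{pp}(Z_p^2-1)$ has second moment at most $\kappa\sum_pA_{pp}^2$, and so does its analogue for $G$. Removing it for $Z$ and restoring it for $G$ accounts for the first term of the bound.

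In the off-diagonal part, replace the $Z_p$ by the $G_p$ one at a time. At step $p$ the form changes from $M+2Z_pL$ to $M+2G_pL$. Here $(M,L)$ is independent of $(Z_p,G_p)$, and $L=\sum_{q\ne p}A_{pq}Z_q'$ with each $Z_q'$ equal to $Z_q$ or $G_q$. Put $a_p^2=\sum_qA_{pq}^2$. Expanding the fourth power gives $\bE L^4\le\kappa a_p^4$. The first two moments of $Z_p$ and $G_p$ agree, so by Taylor's formula the characteristic function changes by at most $C|t|^3\bE|L|^3\le C|t|^3a_p^3$. Since $a_p\le\|A\|$ and $\sum_pa_p^2=\tr A^2$, these changes add up to at most $C|t|^3\|A\|\tr A^2$.

Finally, $G^\top AG-\tr A$ has the law of $\sum_p\mu_p(G_p^2-1)$, where the $\mu_p$ are the eigenvalues of $A$. The variables $G_p^2-1$ and $\sqrt2\,G_p$ also share their first two moments. Replacing one by the other costs at most $C|t|^3\sum_p|\mu_p|^3\le C|t|^3\|A\|\tr A^2$ in total, and it leaves a variable with law $\cN(0,2\tr A^2)$. \qed

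\subsection*{A.2 \ Conditioning on the Trading Times}

Continue $\sigma$ and $\lambda$ by their boundary values outside $[0,1]$, and extend the model to the whole time axis. Renumber the trades so that $i_o=0$, put $\tau_j=t_j/T$ for $j\in\bZ$, and let $\cG$ be the $\sigma$-field of the trading times. The renumbering depends only on these times. Hence the $U_j$ and $\ep_j$ keep their joint law and remain independent of $\cG$. Define
\[
\Lambda(u)=\int_{u_o}^u\lambda(x)\,dx,\qquad f=\sigma^2\circ\Lambda^{-1},\qquad \Gamma_j=T\Lambda(\tau_j).
\]
The $\Gamma_j$ are the points of a unit-rate Poisson process, with $\Gamma_{-1}<0\le\Gamma_0$. For $j\ge0$, each of $\Gamma_j$ and $-\Gamma_{-j-1}$ is a sum of $j+1$ independent standard exponential variables. Therefore
\begin{equation}\label{eq:gamma}
\sigma^2(\tau_j)=f(\Gamma_j/T),\qquad \bE(\Gamma_j-j)^2\le|j|+2 .
\end{equation}

In this subsection $n=n(T)$ is any real number with $H/n\to0$ and $n/T\to0$. The strong law of large numbers gives $\max_{|j|\le3n}|\Gamma_j-j|=o_p(n)$. As $\Lambda^{-1}(x)=u_o+x/\lambda_o+o(|x|)$, it follows that
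\begin{equation}\label{eq:tau}
\max_{|j|\le3n}\Big|\tau_j-u_o-\frac{j}{\lambda_oT}\Big|=o_p(n/T).
\end{equation}
In particular, these trades lie in $[0,T]$ with probability tending to one. Only they will matter, so extending the model affects no limit law.

Write $D_j=P_j^2-\nu_T(Y_j-Y_{j-1})^2$ with $P_j=\sqrt{T/(Hg_2)}\;\ot{Y}_j$. Summation by parts gives
\begin{equation}\label{eq:P}
P_j=\frac1{\sqrt{Hg_2}}\sum_{l=0}^{H-1}\left\{g\bra{\frac lH}\sigma(\tau_{j+l})\,U_{j+l}-\sqrt T\,h\bra{\frac lH}\ep_{j+l}\right\}.
\end{equation}
Since $g$ is Lipschitz, $\sqrt T\,h(l/H)$ and $\nu_T$ are bounded.

\medskip
\noindent\textbf{Lemma 2} \ Let $a=\min\{s,1\}$. Uniformly in $|j|\le2n$, both $\bE[D_j\mid\cG]$ and $\sigma^2(\tau_j)$ differ from $f(j/T)$ by $O(T^{-a/2})$ in $L^1$.

\medskip
\noindent\textbf{Proof.} The function $f$ is bounded, and it is H\"older continuous of order $a$ because $\Lambda^{-1}$ is Lipschitz. By \eqref{eq:gamma} and Jensen's inequality, for $0\le l<H$,
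\[
\bE\left|\sigma^2(\tau_{j+l})-f(j/T)\right|\le C\bra{\frac{H+\sqrt{|j|+H+2}}{T}}^{a}\le CT^{-a/2}.
\]
From \eqref{eq:P} and the model,
\begin{align*}
\bE[P_j^2\mid\cG]&=\sum_{l=0}^{H-1}\frac{g^2(l/H)}{Hg_2}\,\sigma^2(\tau_{j+l})+2\nu_T\omega^2+\frac{T\omega^2h^2(0)}{Hg_2},\\
\bE[\nu_T(Y_j-Y_{j-1})^2\mid\cG]&=2\nu_T\omega^2+\nu_T\,\sigma^2(\tau_j)/T .
\end{align*}
The last term in each line is $O(T^{-1/2})$, and the weights $g^2(l/H)/(Hg_2)$ add up to $1+O(T^{-1/2})$. Subtracting the two lines proves the lemma. \qed

\medskip
\noindent\textbf{Lemma 3} \ Let $k$ be any continuous function vanishing outside $(-1,1)$. Let $w_j$, $|j|\le2n$, be $\cG$-measurable, with $|w_j|\le C$ and $\max_j|w_j-k(j/n)|=o_p(1)$. Put $S=n^{-1}\sum_{|j|\le2n}w_jD_j$. Then, for every $t\in\bR$,
\[
\bE\left[\exp\Big\{\ii t\sqrt{n/T^{1/2}}\,\big(S-\bE[S\mid\cG]\big)\Big\}\ \Big|\ \cG\right]\xrightarrow{\bP}\exp\Big\{-\frac{t^2}2\,v\int k^2\Big\}.
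\]

\noindent\textbf{Proof.} Given $\cG$, the variables $\nu_T(Y_j-Y_{j-1})^2$ are $1$-dependent with bounded variances. Their contribution to $\sqrt{n/T^{1/2}}\,S$ thus has conditional variance $O(T^{-1/2})$ and can be dropped.

Let the vector $Z$ list the $O(n)$ variables $U_j$ and $\ep_j/\omega$ that occur in $P=(P_j)_{|j|\le2n}$; if $\omega=0$, omit the noise variables. By \eqref{eq:P}, $P=BZ$ for a $\cG$-measurable matrix $B$. The remaining part of $\sqrt{n/T^{1/2}}\,S$ is
\[
Z^\top AZ,\qquad A=(nT^{1/2})^{-1/2}\,B^\top\operatorname{diag}(w)\,B,
\]
and its conditional mean is $\tr A$. Each column of $B$ has at most $H$ nonzero entries, all bounded by $CH^{-1/2}$. Hence $|A_{pq}|\le C(nH)^{-1/2}$. Moreover, $A_{pq}=0$ unless $Z_p$ and $Z_q$ belong to trades whose indices differ by less than $H$. So each of the $O(n)$ rows of $A$ has at most $4H$ nonzero entries. Bounding $\|A\|$ by the largest absolute row sum, we obtain
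\begin{equation}\label{eq:A}
\sum_pA_{pp}^2\le \frac CH\to0,\qquad \|A\|\le C\sqrt{\frac Hn}\to0,\qquad \tr A^2\le C .
\end{equation}
By Lemma~1, applied conditionally on $\cG$, it remains to show that $\tr A^2\to\frac12v\int k^2$ in probability.

Let $\Sigma=BB^\top$ be the conditional covariance matrix of $P$. Its entries vanish at lags $d\ge H$. For $0\le d<H$,
\[
\Sigma_{j,j+d}=\frac1{Hg_2}\sum_{l=d}^{H-1}\left\{g\Big(\frac lH\Big)g\Big(\frac{l-d}H\Big)\sigma^2(\tau_{j+l})+T\omega^2h\Big(\frac lH\Big)h\Big(\frac{l-d}H\Big)\right\}.
\]
By \eqref{eq:tau}, replacing $\sigma^2(\tau_{j+l})$ by $\sigma_o^2$ causes an error $o_p(1)$, uniformly in $j$ and $d$. The result is $\int\langle\psi_H(x),\psi_H(x+d/H)\rangle\,dx$, where $\psi_H$ vanishes outside $[0,1)$ and
\[
\psi_H(x)=g_2^{-1/2}\big(\sigma_og(l/H),\ \omega\sqrt T\,h(l/H)\big)\qquad\text{for } l/H\le x<(l+1)/H .
\]
Now $\psi_H\to\psi$ boundedly and almost everywhere, hence in $L^2$. The Cauchy--Schwarz inequality gives $\Sigma_{j,j+d}=r(d/H)+o_p(1)$ uniformly. Also $w_jw_{j+d}=k^2(j/n)+o_p(1)$ uniformly for $|d|<H$, because $H/n\to0$. Consequently
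\begin{align*}
\tr A^2&=\frac1{nT^{1/2}}\sum_{j,j'}w_jw_{j'}\Sigma_{jj'}^2\\
&=\frac{H}{T^{1/2}}\cdot\frac1n\sum_jk^2\Big(\frac jn\Big)\cdot\frac1H\sum_{|d|<H}r^2\Big(\frac dH\Big)+o_p(1)
\ \xrightarrow{\bP}\ \delta\int k^2\int r^2 ,
\end{align*}
and the limit equals $\frac12v\int k^2$. \qed

\subsection*{A.3 \ Proofs of the Limit Theorems}

\noindent\textbf{Proof of Theorem~\ref{thm:int}.} Put $z=t/\sqrt{\fb T}$. By the exponential formula for Poisson sums, the characteristic function of $\sqrt{\fb T}(\widehat\lambda-\bE\widehat\lambda)$ at $t$ is
\[
\exp\Big\{\fb T\int\big(e^{\ii z\fK(x)}-1-\ii z\fK(x)\big)\lambda(u_o+\fb x)\,dx\Big\}\to\exp\Big\{-\frac{t^2}2\lambda_o\int\fK^2\Big\}.
\]
The second assertion follows from Taylor's formula in $\bE\widehat\lambda=\int\fK(x)\lambda(u_o+\fb x)\,dx$, since $\fK$ is even. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:clock}.} Take $n=\lambda_obT$ and $w_j=K((\tau_j-u_o)/b)$. By \eqref{eq:tau}, $(\tau_j-u_o)/b=j/n+o_p(1)$ uniformly in $|j|\le3n$. So Lemma~3 applies with the kernel $K$, and $\sqrt{bT^{1/2}}\,\lambda_o(S-\bE[S\mid\cG])$ has the asserted limit. With probability tending to one, monotonicity of the $\tau_j$ gives $w_j=0$ for all $|j|>2n$, and then $\widehat\sigma^2_{clock}=\lambda_oS$. By Lemma~2,
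\[
\lambda_o\bE[S\mid\cG]=\frac1{bT}\sum_{j\in\bZ}K\bra{\frac{\tau_j-u_o}{b}}\sigma^2(\tau_j)+O_p(T^{-a/2}).
\]
This Poisson sum has variance $O(1/(bT))$ and mean
\[
\int K(x)\,(\sigma^2\lambda)(u_o+bx)\,dx=\sigma_o^2\lambda_o+BIAS+O(b^\alpha).
\]
The quantities $b^\alpha$, $(bT)^{-1/2}$ and $T^{-1/2}$ all tend to zero after multiplication by $\sqrt{bT^{1/2}}$. So does $T^{-a/2}$, since for $a<1$ we have $a=s\ge\alpha$ and $T^{-1/2}=o(b)$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:tick}.} We have $f(0)=\sigma_o^2$ and
\[
f(x)+f(-x)-2f(0)=O(|x|^\beta)\qquad\text{as }x\to0 .
\]
For $m=0$ this is the H\"older continuity of $f$. For $m\ge1$ it holds because $f'=((\sigma^2)'/\lambda)\circ\Lambda^{-1}$ is H\"older continuous near $0$ of order $\min\{s-1,s',1\}=\beta-1$.

The weights $N^{-1}k(j/N)$ are even in $j$, and they add up to $1+O(1/N)$ since $k$ is Lipschitz. As $1/N=o(T^{-1/2})$, Lemma~2 with $n=N$ gives
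\begin{equation}\label{eq:bias}
\bE[\widehat\sigma^2_{pavg}\mid\cG]-\sigma_o^2=O\big((N/T)^\beta\big)+O_p(T^{-a/2}).
\end{equation}
Multiply by $\sqrt{N/T^{1/2}}$. The first term tends to zero by \eqref{eq:seg}. If $m=0$, so does the second, because $a=\beta$ and $T^{-1/2}=o(N/T)$. If $m\ge1$, then $a=1$ and the second term becomes $O_p(T^{-1/4})$.

Put $R=\sqrt{N/T^{1/2}}\,(\widehat\sigma^2_{pavg}-\sigma_o^2)$. Lemma~3 with $n=N$ and $w_j=k(j/N)$ now yields
\begin{equation}\label{eq:cond}
\bE[e^{\ii tR}\mid\cG]\xrightarrow{\bP}\exp\Big\{-\frac{t^2}2\,v\int k^2\Big\}.
\end{equation}
Taking expectations proves the theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.} The variable $R'=\sqrt{\fb T}(\widehat\lambda-\bE\widehat\lambda)$ is $\cG$-measurable, so
\[
\bE e^{\ii tR+\ii t'R'}=\bE\big[e^{\ii t'R'}\,\bE[e^{\ii tR}\mid\cG]\big].
\]
By \eqref{eq:cond} and Theorem~\ref{thm:int}, the pair $(\widehat\lambda R/V,\ \sigma_o^2R'/W_0)$ converges in law to two independent standard normal variables. We have the identity
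\[
\frac{\tilde\sigma^2_{clock}-\sigma_o^2\lambda_o}{e_T}
=x_T\,\frac{\widehat\lambda R}{V}+y_T\,\frac{\sigma_o^2R'}{W_0}+\frac{\sigma_o^2(\bE\widehat\lambda-\lambda_o)}{e_T},
\]
where $x_T=V/(e_T\sqrt{N/T^{1/2}})$ and $y_T=W_0/(e_T\sqrt{\fb T})$ satisfy $x_T^2+y_T^2=1$. The sum of the first two terms tends to $\cN(0,1)$ along every subsequence on which $(x_T,y_T)$ converges. By compactness it does so along the whole sequence.

It remains to see that $\bE\widehat\lambda-\lambda_o=o(e_T)$. For $m'\le1$ this bias is $O(\fb^{s'})=o((\fb T)^{-1/2})$. For $m'=2$ the bandwidth condition implies $\fb^7T\to0$, so the bias is $O(\fb^2)=o(T^{-2/7})$. This suffices because $e_T\ge VT^{-1/4}$ once $N\le T$. Thus \eqref{eq:main} holds. The two special cases follow from $e_T^2\,N/T^{1/2}\to V^2$ for $c_1=\infty$ and $e_T^2\,\fb T\to W_0^2+c_1V^2$ for $c_1<\infty$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:block}.} i) In the proof of Lemma~3 take $n=N$, keep only the rows $j\in H\bZ$ of $B$, and give them the weights $Hk(j/N)$. Each column of $B$ now has at most one nonzero entry. The bound on $A_{pq}$ and hence \eqref{eq:A} are therefore unchanged. The matrix $\Sigma$ becomes diagonal, so
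\[
\tr A^2=\frac{H^2}{NT^{1/2}}\sum_{j\in H\bZ}k^2\Big(\frac jN\Big)\Sigma_{jj}^2\xrightarrow{\bP}\delta\,r(0)^2\int k^2=\frac{v^*}2\int k^2 .
\]
The weights $(H/N)k(j/N)$, $j\in H\bZ$, are even and add up to $1+O(H/N)$. The two conditional means in the proof of Lemma~2 thus give \eqref{eq:bias} with an additional term $O(H/N)$. After scaling, this term is $O(\sqrt{H/N})\to0$. Hence \eqref{eq:cond} holds with $v^*$, and the proof of Theorem~\ref{thm:main} applies as it stands.

ii) Since $\psi$ is supported in $[0,1]$, the Cauchy--Schwarz inequality gives $|r|\le r(0)$ and
\[
\int_\bR|r|\le\Big(\int_0^1|\psi|\Big)^2\le\int_0^1|\psi|^2=r(0).
\]
As $r$ is continuous and $r(1)=0$, there is an interval on which $0<|r|<r(0)$. Therefore $\int r^2<r(0)\int|r|\le r(0)^2$. \qed

\section*{REFERENCES}

\small
\begin{description}
\itemsep-0.04cm
\item Dahlhaus, R., and Neddermeyer, J. C. (2013), ``Online Spot Volatility-Estimation and Decomposition with Nonlinear Market Microstructure Noise Models,'' {\it Journal of Financial Econometrics}, 12, 174--212.
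\item Dahlhaus, R., and Tunyavetchakit, S. (2016), ``Volatility Decomposition and Estimation in Time-Changed Price Models,'' arXiv:1605.02205.
\item de Jong, P. (1987), ``A Central Limit Theorem for Generalized Quadratic Forms,'' {\it Probability Theory and Related Fields}, 75, 261--277.
\item Dimitriadis, T., Halbleib, R., Polivka, J., Rennspies, J., Streicher, S., and Wolter, A. F. (2022), ``Efficient Sampling for Realized Variance Estimation in Time-Changed Diffusion Models,'' arXiv:2212.11833.
\item Figueroa-L\'opez, J. E., and Wu, B. (2022), ``Kernel Estimation of Spot Volatility with Microstructure Noise Using Pre-Averaging,'' arXiv:2004.01865, version of February 2022.
\item G\"otze, F., and Tikhomirov, A. N. (1999), ``Asymptotic Distribution of Quadratic Forms,'' {\it The Annals of Probability}, 27, 1072--1098.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009), ``Microstructure Noise in the Continuous Case: The Pre-Averaging Approach,'' {\it Stochastic Processes and their Applications}, 119, 2249--2276.
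\item Koike, Y. (2019), ``Gaussian Approximation of Maxima of Wiener Functionals and Its Application to High-Frequency Data,'' {\it The Annals of Statistics}, 47, 1663--1687.
\item Podolskij, M., and Vetter, M. (2009), ``Estimation of Volatility Functionals in the Simultaneous Presence of Microstructure Noise and Jumps,'' {\it Bernoulli}, 15, 634--658.
\item Rotar', V. I. (1973), ``Some Limit Theorems for Polynomials of Second Order,'' {\it Teoriya Veroyatnostei i ee Primeneniya}, 18, 527--534.
\item Sabel, T., Schmidt-Hieber, J., and Munk, A. (2013), ``Spot Volatility Estimation for High-Frequency Data: Adaptive Estimation in Practice,'' arXiv:1309.6178.
\item Tunyavetchakit, S. (2016), {\it Volatility Decomposition and Nonparametric Estimation of Spot Volatility of Models with Poisson Sampling under Market Microstructure Noise}, Dissertation, Heidelberg University.
\end{description}

\end{document}
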